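# Faster Polynomial Stability for Weakly Coupled Systems with Time-Dependent Partial Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a weakly coupled, partially damped system can be made to decay faster by turning its damping down. Assume that the underlying scalar equation is exponentially stable and that the system has no undamped mode. We give one explicit gain $0<\gamma_*(t)\le 1$, the same for all such systems, under which smooth solutions decay like $t^{-1}$ in the energy norm, although $\int_0^t\gamma_*=O(\log^3t)$. The known general rate for a constant gain is $t^{-1/(2+2r)}$, where $r\in[0,1]$ is the order of the damping operator. The monotone gain $\alpha/(\alpha+t)$, with $\alpha$ large, doubles this exponent. If the control matrix is singular and consecutive eigenvalues of the scalar operator have bounded ratios, then no gain improves on $t^{-1}$, and no constant gain improves on $t^{-1/2}$. The results apply to viscous, boundary and Kelvin–Voigt dampings. For partially and locally damped waves in dimension at most three, we also show that a power-law damping of exponent $1<p<3$ gives a strictly better rate than linear damping.

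*Keywords.* weakly coupled systems, indirect damping, time-dependent gain, polynomial stability, Kalman's rank condition

## 1. Introduction and the main results

Consider two real, separable, infinite-dimensional Hilbert spaces $H_1\subset H_0$, the inclusion being dense and compact. Write $H_{-1}$ for the dual of $H_1$ with pivot $H_0$, and $L:H_1\to H_{-1}$ for the duality map. As an operator in $H_0$, $L$ is self-adjoint, with eigenvalues $0<\nu_1^2\le\nu_2^2\le\cdots$. Let $g$ be a bounded operator from $H_1$ into a Hilbert space $Z$, with adjoint $g^*:Z\to H_{-1}$. These data define the scalar equation

$$u''+Lu+g^*gu'=0. \tag{1.1}$$

We write $\|\cdot\|$ for the norms of $H_0$, $Z$ and their powers, and $\|\cdot\|_1$ for those of $H_1$ and its powers. Spaces are complexified when necessary. We fix $r\in[0,1]$ such that

$$\|gu\|\le C\|u\|_1^{r}\|u\|^{1-r},\qquad u\in H_1. \tag{1.2}$$

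The choice $r=1$ is always possible.

Couple $N$ copies of (1.1) through their displacements by a matrix $A$, and distribute the damping by a matrix $D$ of rank less than $N$. Some components are then damped only indirectly, in the sense of Russell [19]. Polynomial decay for two equations was established in [1, 2, 15]; see [7] for recent sharp results on related models. Rao and Zhang [18] treated arbitrary $N$. They obtained the rate $t^{-1/(2+2r)}$ when (1.1) is exponentially stable, $(A,D)$ satisfies Kalman's rank condition and $\|AD-DA\|$ is small. They also proved this rate optimal in several examples.

We ask whether this rate is imposed by the coupling or by the way the damping is used:

*What is the best decay rate when $D$ may be multiplied by a scalar gain $\gamma(t)\in(0,1]$?*

The following heuristic suggests that a smaller gain can help. At frequency $\nu$, the coupling needs a time of order $\nu$ to move energy between components. A permanent damping holds the damped components close to zero and so obstructs this transfer, as in the Zeno effect [17]. It should be better to wait for the transfer and then to damp briefly. The difficulty is to do this for all frequencies at once, with an unbounded damping that mixes them.

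Most work on intermittent or vanishing damping gives conditions under which stability survives; see [8, 10, 11]. The closest work to ours is that of Ghisi, Gobbino and Haraux [6]. For the scalar equation with $g=I$, they showed that large pulses, timed according to the eigenvalues of $L$, give any prescribed exponential rate. The principle of damping, waiting and damping again is taken from that paper. Our pulses have height one, use no spectral information, and act through an operator that need not commute with $L$. Their schedule mixes all dyadic time scales, in the spirit of the restart strategy of [16]. Coefficients of size $\alpha/t$ are familiar from the continuous form of Nesterov's method [20].

Assume that (1.1) is exponentially stable and that the system has no undamped mode. We prove that one explicit gain gives the rate $t^{-1}$, whatever $L$, $g$, $A$, $D$ and $N$ are. When $\operatorname{rank}D<N$ and the ratios $\nu_{l+1}/\nu_l$ are bounded, this rate is the best possible, and the question is answered. We also prove that the gain $\alpha/(\alpha+t)$, with $\alpha$ large, doubles the exponent of [18].

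Section 2 contains the statements and two preliminary lemmas. The decay estimates are proved in Section 3. Section 4 treats concrete models, including a nonlinear damping. Lower bounds and open questions are given in Section 5.

## 2. Accelerated polynomial stability and preliminaries

Let $\mathcal H_i=(H_i)^N$ and $\mathcal Z=Z^N$, and let $\mathcal L,\mathcal G$ act as $L,g$ on each component. Let $A,D$ be real symmetric positive semi-definite matrices of order $N$. We study

$$U''+\mathcal LU+AU+\gamma(t)D\mathcal G^*\mathcal GU'=0,\qquad (U,U')(0)=X_0. \tag{2.1}$$

Denote by $Q$ the orthogonal projection onto the range of $D$, and put $P=I-Q$. On $\mathcal H=\mathcal H_1\times\mathcal H_0$ we use the norm

$$\|(U,V)\|_{\mathcal H}^2=\|U\|_1^2+\langle AU,U\rangle+\|V\|^2,$$

and we set $X=(U,U')$ and $E(t)=\|X(t)\|_{\mathcal H}^2$. For $\gamma\equiv1$ the system generates a contraction semigroup, with generator

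$$\mathcal A(U,V)=(V,-\mathcal LU-AU-D\mathcal G^*\mathcal GV).$$

Its domain $\mathfrak D(\mathcal A)$ consists of the pairs in $\mathcal H_1\times\mathcal H_1$ whose image lies in $\mathcal H$. We put $\|X_0\|_{\mathfrak D(\mathcal A)}=\|X_0\|_{\mathcal H}+\|\mathcal AX_0\|_{\mathcal H}$.

A function $U$ is called *regular* on an interval if $X=(U,U')$ is Lipschitz there with values in $\mathcal H$. A Lipschitz gain $\gamma:[0,\infty)\to(0,1]$ is called *admissible* if

$$\gamma(0)=1,\qquad |\gamma'|\le\gamma\quad\text{a.e.}$$

Any other positive constant gain can be absorbed into $D$. For an admissible gain, each $X_0\in\mathfrak D(\mathcal A)$ gives a unique regular solution (Proposition 3.1). The decay rate is

$$\rho_\gamma(t)=\sup\big\{\|X(t)\|_{\mathcal H}:\ \|X_0\|_{\mathfrak D(\mathcal A)}\le1\big\}.$$

We make two assumptions.

**(H1)** Equation (1.1) is exponentially stable in $H_1\times H_0$.

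**(H2)** No eigenvector $\Phi$ of $\mathcal L+A$ satisfies $D\mathcal G\Phi=0$.

Let $\mathcal S$ be the set of nonnegative integers having at most three nonzero binary digits, and define the admissible gain

$$\gamma_*(t)=\exp\big(-\operatorname{dist}(t,\mathcal S)\big).$$

**Theorem 2.1.** *Assume (H1) and (H2). There is $C>0$ such that, for $\gamma=\gamma_*$ and every $X_0\in\mathfrak D(\mathcal A)$, the solution of (2.1) satisfies*

$$\|X(t)\|_{\mathcal H}\le\frac Ct\,\|X_0\|_{\mathfrak D(\mathcal A)},\qquad t\ge1.$$

**Theorem 2.2.** *Assume (H1), (H2) and (1.2). There is $\alpha_0\ge1$ such that, for $\alpha\ge\alpha_0$, $\gamma(t)=\alpha/(\alpha+t)$ and every $X_0\in\mathfrak D(\mathcal A)$, the solution of (2.1) satisfies*

$$\|X(t)\|_{\mathcal H}\le\frac{C_\alpha}{t^{1/(1+r)}}\,\|X_0\|_{\mathfrak D(\mathcal A)},\qquad t\ge1.$$

**Remark 2.1.**

(i) The gain $\gamma_*$ and the exponent in Theorem 2.1 do not depend on the system. The constant does.

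(ii) The set $\mathcal S$ has $O(K^3)$ gaps in $[0,2^K]$, and each contributes at most $2$ to the integral of $\gamma_*$. Hence $\int_0^t\gamma_*=O(\log^3t)$.

(iii) Assumption (H2) is necessary, since an eigenvector violating it gives a periodic solution for every gain. It says that $\mathcal A$ has no imaginary eigenvalue. In [18, Proposition 3.2] this property is derived from the smallness of $\|AD-DA\|$ and Kalman's rank condition

$$\operatorname{rank}(D,AD,\dots,A^{N-1}D)=N. \tag{2.2}$$

We check (H2) directly in our examples.

(iv) The optimality of both exponents is examined in Theorem 5.1.

We need two quantitative forms of (2.2). The first is the Hautus test, and the second is a sampled version of observability.

**Lemma 2.1.** *Assumption (H2) implies (2.2). Under (2.2), there are $C>0$ and an integer $m\ge N+1$ such that, for all $x\in\mathbb C^N$,*

$$|x|\le C\big(|(A+s)x|+|Qx|\big),\qquad s\in\mathbb R, \tag{2.3}$$

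$$|x|\le C\sum_{l=0}^{N-1}\big|Qe^{is(2^l-1)A}x\big|,\qquad 2^{-m-2}\le s\le2^{-m-1}. \tag{2.4}$$

*Proof.* Condition (2.2) says that the $A$-invariant space $\bigcap_{l<N}\operatorname{Ker}(QA^l)$ is trivial. Equivalently, $\operatorname{Ker}D$ contains no eigenvector of $A$. The product of such a vector with an eigenvector of $L$ would contradict (H2).

Estimate (2.3) is clear for $|s|\ge\|A\|+1$, and follows by compactness for the other $s$.

For (2.4), by compactness it suffices to show that, for all small $s>0$, the sum vanishes only at $x=0$. Otherwise there are $s_n\downarrow0$ and unit vectors $x_n\to x$ such that $\tau\mapsto Qe^{i\tau A}x_n$ vanishes at the $N$ distinct points $s_n(2^l-1)$. Its divided differences of orders $l=0,\dots,N-1$ at these points vanish, and they converge to $Q(iA)^lx/l!$. Then (2.2) gives $x=0$, a contradiction. $\square$

The next lemma expresses (H1) in a form that allows an arbitrary force $g^*z$. The passage from frequency to time by a cutoff follows [4]. Here and below, $\chi(t)=\chi_0(t/T)$, where $\chi_0\in C_c^\infty(0,1)$ is fixed, $0\le\chi_0\le1$, and $\chi_0=1$ on $[1/3,2/3]$.

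**Lemma 2.2.** *Assume (H1). There are $C,T_0>0$ with the following properties.*

*(a) If $\beta\in\mathbb R$, $u\in H_1$, $z\in Z$, $f\in H_0$ and $(L-\beta^2)u+g^*z=f$, then*

$$\|u\|_1+|\beta|\|u\|\le C\big(\|f\|+\|z\|+|\beta|\|gu\|\big).$$

*(b) If $u$ is regular on $[0,T_0]$ and $u''+Lu+g^*z=f$, with $z$ and $f$ square integrable, then*

$$\|u(0)\|_1^2+\|u'(0)\|^2\le C\int_0^{T_0}\big(\|f\|^2+\|z\|^2+\|gu'\|^2\big)\,dt.$$

*Proof.* (a) The generator of (1.1) has a uniformly bounded resolvent on $i\mathbb R$. Hence there is $w\in H_1$ with

$$(L-\beta^2-i\beta g^*g)w=u,\qquad |\beta|\|w\|\le C\|u\|.$$

Pairing with $w$ and taking imaginary parts gives $|\beta|\|gw\|^2\le\|u\|\|w\|$, so $|\beta|\|gw\|\le C\|u\|$. Pairing with $u$ gives

$$\|u\|^2=\langle f,w\rangle+\langle i\beta gu-z,gw\rangle.$$

This proves the bound for $|\beta|\|u\|$. The bound for $\|u\|_1$ follows from $\|u\|_1^2=\beta^2\|u\|^2+\langle f,u\rangle-\langle z,gu\rangle$.

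(b) Work on $[0,T]$ with $T\ge1$. Put $\mathcal E=\|u\|_1^2+\|u'\|^2$, and let $\mathcal I$ be the integral in the statement, taken over $[0,T]$. We have

$$(\chi u)''+L(\chi u)+g^*(\chi z)=\chi f+2\chi'u'+\chi''u.$$

Apply (a) to the Fourier transform in time. Plancherel's theorem gives

$$\tfrac T3\min\mathcal E\le C\mathcal I+CT^{-1}\max\mathcal E.$$

The identity $\mathcal E'=2\langle f,u'\rangle-2\langle z,gu'\rangle$ gives $\max\mathcal E\le2\min\mathcal E+CT\mathcal I$. Therefore $\max\mathcal E\le CT\mathcal I+CT^{-2}\max\mathcal E$, and we take $T=T_0$ large. $\square$

## 3. Proof of the main results

For a regular function on a given interval, we write

$$M=\operatorname*{ess\,sup}\big(\|X\|_{\mathcal H}+\|X'\|_{\mathcal H}\big).$$

We first show that an admissible gain causes no loss of regularity, however many pulses it contains.

**Proposition 3.1.** *Let $\gamma$ be admissible and $X_0\in\mathfrak D(\mathcal A)$. Then (2.1) has a unique regular solution on $[0,\infty)$, and*

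$$E'=-2\gamma\|D^{1/2}\mathcal GU'\|^2,\qquad M\le2\|X_0\|_{\mathfrak D(\mathcal A)}. \tag{3.1}$$

*Proof.* The energy identity holds for every regular solution and gives uniqueness.

For existence, take increasing finite-dimensional subspaces $F_n\subset H_1$ that have dense union and contain all components of $X_0$. Consider the Galerkin solution in $(F_n)^N$ with initial value $X_0$, and omit the index $n$. Its initial acceleration is the $\mathcal H_0$-orthogonal projection of the second component of $\mathcal AX_0$. Thus $\|X'(0)\|_{\mathcal H}\le\|\mathcal AX_0\|_{\mathcal H}$.

With $y=D^{1/2}\mathcal GU'$, the differentiated equation gives

$$\frac d{dt}\|X'\|_{\mathcal H}^2=-2\gamma\|y'\|^2-2\gamma'\langle y,y'\rangle\le\frac{\gamma'^2}{2\gamma}\|y\|^2\le-\frac14E'.$$

Hence $\|X'\|_{\mathcal H}^2\le\|\mathcal AX_0\|_{\mathcal H}^2+\frac14\|X_0\|_{\mathcal H}^2$. A weak-star limit of the Galerkin solutions solves (2.1) and satisfies the same bounds. $\square$

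The main estimate concerns a single train of pulses whose spacing doubles at each step.

**Proposition 3.2.** *Assume (H1) and (H2), and let*

$$\gamma(t)=\exp\big(-\operatorname{dist}(t,\{0,1,2,4,8,\dots\})\big).$$

*There is $C>1$ such that, for every integer $J\ge0$ and every regular solution of (2.1) on $[0,2^J]$,*

$$E(0)\le C\big(E(0)-E(2^J)\big)+C\,4^{-J}M^2. \tag{3.2}$$

*Proof.* Normalize $E(0)=1$, and put

$$d^2=E(0)-E(2^J),\qquad d_k^2=E(2^k)-E(2^{k+2})\quad(0\le k\le J-2).$$

Then $\sum_kd_k^2\le2d^2$. Introduce

$$B_0=\mathcal L^{1/2},\qquad B=(\mathcal L+A)^{1/2},\qquad \xi=U'+iBU,\qquad z=\gamma D\mathcal GU'.$$

Since $U$ is real, $\|\xi\|^2=E$. Moreover, $\xi'=iB\xi-\mathcal G^*z$ and $Pz=0$.

Let $\Pi_j$ be the spectral projection of $B_0$ for $[2^j,2^{j+1})$. It commutes with $P$, $Q$ and $B$. On an eigenspace of $\mathcal L$ with eigenvalue $\nu^2$,

$$B=\nu+\frac A{2\nu}+O(\nu^{-3}). \tag{3.3}$$

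Thus $B-B_0$ is bounded, and $\|(B-B_0)\Pi_j\|\le C2^{-j}$. Also $\|\Pi_j\mathcal G^*\|\le C2^j$, since $g$ is bounded on $H_1$.

Suppose that $V=\Pi_jV$ solves $V'=iBV-\Pi_j\mathcal G^*\zeta$ with $P\zeta=0$. Then $(PV)'=iB_0PV+iP(B-B_0)V$, so

$$\|PV(t)-e^{i(t-s)B_0}PV(s)\|\le C2^{-j}|t-s|\sup_{[s,t]}\|V\|. \tag{3.4}$$

Choose $j_0$ such that $2^{j/2}>\max(4j,T_0+1)$ and $j/2+1\le j-m$ for all $j\ge j_0$. In steps (i)–(iv), fix $j_0\le j\le J$ and set

$$\delta=2^{-j},\qquad W(t)=U(t+\delta)-U(t),\qquad \zeta(t)=z(t+\delta)-z(t),\qquad V=\Pi_j(W'+iBW).$$

Then $\|W\|\le\delta$, $\|V\|\le2$, and (3.4) applies to $V$.

For an integer $k$ with $j/2\le k\le j-2$, put

$$I_k=[2^k,2^{k+1}],\qquad \varepsilon_k=d_k+j\delta.$$

The *ends* of $I_k$ are its two subintervals of length $2j$ that contain an endpoint. The rest is its *middle*. All constants below are independent of $j$, $k$, $J$ and the solution.

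**(i) The damped components near a pulse.** The ratio $\gamma(t+\delta)/\gamma(t)$ lies between $e^{-1}$ and $e$. Both $\|Qy\|$ and $\|Dy\|$ are bounded by $C\|D^{1/2}y\|$. The energy identity therefore gives

$$\int_{2^k}^{2^{k+1}+T_0}\big(\gamma\|\mathcal GQW'\|^2+\gamma^{-1}\|\zeta\|^2\big)\,dt\le Cd_k^2. \tag{3.5}$$

The function $QW$ solves

$$(QW)''+\mathcal LQW+\mathcal G^*\zeta=-QAW.$$

Let $\mathcal E=\|QW\|_1^2+\|QW'\|^2$, and let $t_*$ be an endpoint of $I_k$. On $[t_*,t_*+T_0]$ we have $e^{-T_0}\le\gamma\le1$. Lemma 2.2(b), applied to each component, gives $\mathcal E(t_*)\le C(d_k^2+\delta^2)$. Furthermore,

$$|\mathcal E'|\le\gamma\|\mathcal GQW'\|^2+\gamma^{-1}\|\zeta\|^2+C\delta\,\mathcal E^{1/2}.$$

Integrating from $t_*$ and using (3.5), we get $\mathcal E\le C\varepsilon_k^2$ on both ends of $I_k$. Since $QBW=B_0QW+Q(B-B_0)W$, it follows that

$$\|QV(t)\|\le C\varepsilon_k\qquad\text{on the ends of }I_k. \tag{3.6}$$

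**(ii) Comparison with the conservative motion.** We claim that

$$\|V(t)-e^{i(t-s)B}V(s)\|\le C\varepsilon_k,\qquad s,t\in I_k. \tag{3.7}$$

The integral of $\gamma$ over the middle of $I_k$ is at most $2e^{-2j}$. By (3.5) and the Cauchy–Schwarz inequality, the integral of $\|\Pi_j\mathcal G^*\zeta\|$ over the middle is at most $C2^je^{-j}d_k\le Cd_k$. Duhamel's formula proves (3.7) there.

If $s$ and $t$ lie in the same end, then $2^{-j}|t-s|\le2j\delta$. By (3.6), (3.4) and the bound on $(B-B_0)\Pi_j$,

$$V(t)=PV(t)+O(\varepsilon_k)=e^{i(t-s)B_0}PV(s)+O(\varepsilon_k)=e^{i(t-s)B}V(s)+O(\varepsilon_k).$$

As $e^{itB}$ is unitary, the estimates on the three pieces combine to give (3.7).

**(iii) Use of Kalman's condition.** Put $k_1=j-m$ and $t_l=2^{k_1+l}$ for $0\le l\le N-1$. Note that $k_1+l\le j-2$. On an eigenspace with $2^j\le\nu<2^{j+1}$, formula (3.3) gives

$$e^{i(t_l-t_0)B}=e^{i(t_l-t_0)\nu}\,e^{is(2^l-1)A}+O(4^{-j}),\qquad s=\frac{2^{k_1}}{2\nu}\in[2^{-m-2},2^{-m-1}].$$

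Square (2.4) and sum over an orthonormal eigenbasis of $L$. Then use (3.6) and (3.7). We obtain

$$\|V(2^{k_1})\|\le C\sum_{l=0}^{N-1}\|Qe^{i(t_l-t_0)B}V(t_0)\|+C4^{-j}\le C\sum_{k=k_1}^{j-2}\varepsilon_k. \tag{3.8}$$

**(iv) Return to the initial time.** Let $p_k=\|PV(2^k)\|$. By (3.6) and (3.7), $\sup_{I_k}\|V\|\le p_{k+1}+C\varepsilon_k$. Hence (3.4) yields

$$p_k\le(1+C2^{k-j})\,p_{k+1}+C2^{k-j}\varepsilon_k.$$

The product of the factors $1+C2^{k-j}$ over $k\le j$ is bounded independently of $j$. Iterating from $k_0=\lceil j/2\rceil$ to $k_1$ and using (3.8), we find

$$p_{k_0}\le C\sum_{k=k_0}^{j-2}2^{k-j}\varepsilon_k.$$

Estimate (3.4) on $[0,2^{k_0}]$ gives $\|PV(0)\|\le p_{k_0}+C2^{-j/2}$. The same estimate, applied to $\Pi_j\xi$ on $[0,\delta]$, gives

$$PV(0)=(e^{i\delta B_0}-1)\Pi_jP\xi(0)+O(4^{-j}).$$

Since $|e^{i\tau}-1|\ge1/2$ for $1\le\tau\le2$, we conclude that

$$\|\Pi_jP\xi(0)\|\le C\sum_{k=0}^{j-2}2^{k-j}d_k+C2^{-j/2},\qquad j_0\le j\le J. \tag{3.9}$$

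**(v) Summation over the frequencies.** The identity $iB_0P\xi=P\xi'-iP(B-B_0)\xi$ gives $\|B_0P\xi(t)\|\le CM$ for almost every $t$. By continuity of $\xi$ and lower semicontinuity, this also holds at $t=0$. We use this bound for $j>J$. For $j\le J$ we use (3.9) and Young's convolution inequality. For $j_0\le j_1\le J$, the result is

$$\sum_{j\ge j_1}\|\Pi_jP\xi(0)\|^2\le C\big(d^2+2^{-j_1}+4^{-J}M^2\big). \tag{3.10}$$

**(vi) The remaining components.** Suppose that (3.2) fails. Then there are solutions $U_n$ on $[0,2^{J_n}]$ such that

$$E_n(0)=1,\qquad E_n(0)-E_n(2^{J_n})\to0,\qquad 2^{-J_n}M_n\to0.$$

Since $M_n\ge1$, we have $J_n\to\infty$. The gain is bounded below on bounded intervals, so $\mathcal GQU_n'$ and $z_n$ tend to zero in $L^2(0,T;\mathcal Z)$ for every $T$.

By Ascoli's theorem, a subsequence of $X_n$ converges in $C([0,T];\mathcal H_0\times\mathcal H_{-1})$ for every $T$, and weakly in $\mathcal H$ at each time. The limit $U$ is a finite-energy solution of $U''+B^2U=0$, and $\mathcal GQU(t)$ does not depend on $t$. Expand

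$$U(t)=\sum_{\beta>0}\big(e^{i\beta t}\Phi_\beta+e^{-i\beta t}\overline{\Phi_\beta}\big),\qquad B\Phi_\beta=\beta\Phi_\beta.$$

This series converges in $\mathcal H_1$, uniformly in $t$. Taking the mean of $e^{-i\beta t}\mathcal GQU(t)$ over $[0,\infty)$ gives $\mathcal GQ\Phi_\beta=0$. By (H2), $U=0$.

In particular, $\xi_n(0)\rightharpoonup0$, so its projection on the finitely many frequencies below $2^{j_1}$ tends to zero. Also $U_n\to0$ in $C([0,T_0];\mathcal H_0)$. Lemma 2.2(b), applied to $QU_n$ with $f=-QAU_n$, then gives $Q\xi_n(0)\to0$. Combining these facts with (3.10), we obtain

$$1=\lim_n\|\xi_n(0)\|^2\le C2^{-j_1}$$

for every $j_1\ge j_0$. This is impossible. $\square$

*Proof of Theorem 2.1.* Let $0\le J<K$ be integers and $a=2^K+2^J$. Then

$$\mathcal S\cap[a,a+2^J]=a+\{0,1,2,4,\dots,2^J\}.$$

On this interval, $\gamma_*$ is a translate of the gain in Proposition 3.2. Let $\theta=1-1/C$, with $C$ as in (3.2), and let $M$ refer to $[0,\infty)$. Then

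$$E(2^K+2^{J+1})\le\theta E(2^K+2^J)+4^{-J}M^2.$$

Fix an integer $q\ge1$ with $\theta^q\le1/8$. For $K\ge q$, apply this inequality with $J=K-q,\dots,K-1$. Since $E$ is nonincreasing,

$$E(2^{K+1})\le\tfrac18E(2^K)+4^{q+1-K}M^2.$$

It follows that $4^KE(2^K)\le CM^2$ for all $K$. The monotonicity of $E$ and (3.1) finish the proof. $\square$

Theorem 2.2 rests on an estimate over long time intervals.

**Proposition 3.3.** *Assume (H1), (H2) and (1.2). Let $T\ge1$ and $z=Qz\in L^2(0,T;\mathcal Z)$. Let $U$ be a regular solution of $U''+\mathcal LU+AU+\mathcal G^*z=0$ on $[0,T]$. Then, with $C$ independent of $T$, $z$ and $U$,*

$$\min_{[0,T]}E\le C\int_0^T\Big(\frac1T\|\mathcal GQU'\|^2+T\|z\|^2\Big)dt+\frac{CM^2}{T^{2/(1+r)}}. \tag{3.11}$$

*Proof.* **(i)** We first show that, if $\beta\in\mathbb R$, $\zeta=Q\zeta$ and $(\mathcal L+A-\beta^2)Y+\mathcal G^*\zeta=F\in\mathcal H_0$, then

$$\|Y\|_1+|\beta|\|Y\|\le C\big((1+|\beta|)\|F\|+(1+|\beta|)^{1+r}\|\zeta\|+|\beta|\|\mathcal GQY\|\big). \tag{3.12}$$

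Let $|\beta|$ be large, and put $\eta=\|F\|+|\beta|^r\|\zeta\|+\|\mathcal GQY\|$. Lemma 2.2(a), applied to $QY$, gives

$$\|QY\|\le C\eta+C|\beta|^{-1}\|Y\|.$$

Let $\Pi$ be the spectral projection of $\mathcal L$ for the interval with centre $\beta^2$ and radius $2\|A\|+1$. The equation $(\mathcal L-\beta^2)PY=P(F-AY)$ gives

$$\|(I-\Pi)PY\|\le\|F\|+\tfrac12\|Y\|.$$

By (1.2), $\|\Pi\mathcal G^*\|\le C|\beta|^r$. Applying (2.3) on each eigenspace of $\mathcal L$, we get

$$\|\Pi Y\|\le C\big(\|\Pi(F-\mathcal G^*\zeta)\|+\|QY\|\big)\le C\eta+C\|QY\|.$$

These three inequalities give $\|Y\|\le C\eta$ for large $|\beta|$. Pairing the equation with $Y$ then bounds $\|Y\|_1$, and (3.12) follows.

If (3.12) failed for bounded $\beta$, there would be sequences with

$$\beta_n\to\beta,\qquad \|Y_n\|_1=1,\qquad F_n\to0,\qquad \zeta_n\to0,\qquad \beta_n\mathcal GQY_n\to0.$$

A subsequence of $Y_n$ converges in $\mathcal H_0$, and hence in $\mathcal H_1$ by the equation. Its limit $Y$ is an eigenvector of $\mathcal L+A$ with eigenvalue $\beta^2$. Thus $\beta\ne0$ and $\mathcal GQY=0$, contrary to (H2).

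**(ii)** The function $\widetilde U=\chi U$ solves

$$\widetilde U''+(\mathcal L+A)\widetilde U+\mathcal G^*(\chi z)=F:=2\chi'U'+\chi''U.$$

We have $\|F\|+\|F'\|+\|\chi'\mathcal GQU\|\le CM/T$. Let $Y(\beta)$ be the Fourier transform of $\widetilde U$, and let $\Lambda=T^{1/(1+r)}$. By (3.12) and Plancherel's theorem,

$$\int_{|\beta|\le\Lambda}\big(\|Y\|_1^2+\beta^2\|Y\|^2\big)d\beta\le\frac{CM^2}T+C\int_0^T\big(T^2\|z\|^2+\|\mathcal GQU'\|^2\big)dt.$$

The integral over $|\beta|>\Lambda$ is at most

$$C\Lambda^{-2}\int_0^T\big(\|\widetilde U'\|_1^2+\|\widetilde U''\|^2\big)dt\le C\Lambda^{-2}TM^2.$$

The sum of the two integrals is at least $cT\min E$. Dividing by $T$ and using $\Lambda\le T$ gives (3.11). $\square$

*Proof of Theorem 2.2.* We iterate (3.11), as is usual with weak observability estimates [3], but on intervals of growing length. Let $\alpha\ge1$, so that the gain is admissible. Put $q=1+1/\alpha$ and $t_k=\alpha(q^k-1)$. The interval $[t_k,t_{k+1}]$ has length $T=q^k$, and on it

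$$\frac1{2T}\le\gamma\le\frac1T.$$

Apply (3.11) there with $z=\gamma D\mathcal GU'$. By (3.1),

$$E(t_{k+1})\le C_1\big(E(t_k)-E(t_{k+1})\big)+C_1q^{-2k/(1+r)}M^2,$$

where $C_1$ is independent of $k$ and $\alpha$. With $\theta=C_1/(1+C_1)$, the numbers $a_k=q^{2k/(1+r)}E(t_k)$ satisfy

$$a_{k+1}\le\theta q^2a_k+4M^2.$$

Choose $\alpha_0$ so that $\theta(1+1/\alpha_0)^2<1$. For $\alpha\ge\alpha_0$ we get $a_k\le CM^2$, and the theorem follows from the monotonicity of $E$ and (3.1). $\square$

## 4. Examples of application

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with smooth boundary $\Gamma$. Throughout this section, $(A,D)$ satisfies (2.2) and $\operatorname{rank}D<N$.

**Example 4.1. Waves and plates with local viscous damping.** Let $\omega\subset\Omega$ be open and contain all points of $\Omega$ near $\Gamma$. Consider

$$U''-\Delta U+AU+\gamma(t)D\chi_\omega U'=0\ \text{ in }\Omega,\qquad U=0\ \text{ on }\Gamma.$$

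Here $g$ is multiplication by the indicator function $\chi_\omega$, and $r=0$. Assumption (H1) is classical [14].

To check (H2), let $(-\Delta+A)\Phi=\beta^2\Phi$ with $D\Phi=0$ in $\omega$. The identity

$$DA^{l+1}\Phi=(\Delta+\beta^2)DA^l\Phi$$

shows that $DA^l\Phi=0$ in $\omega$ for every $l$. By (2.2), $\Phi=0$ in $\omega$, and hence in $\Omega$ by analyticity. The same argument applies to clamped plates, with $\Delta^2$ in place of $-\Delta$; for (H1), see again [14].

**Example 4.2. Waves with Kelvin–Voigt damping.** Consider

$$U''-\Delta U+AU-\gamma(t)D\Delta U'=0\ \text{ in }\Omega,\qquad U=0\ \text{ on }\Gamma.$$

This is the case $r=1$ of $g=L^{r/2}$. For any such $g$, assumption (H1) follows from the Lyapunov function $\|u\|_1^2+\|u'\|^2+\epsilon\langle u,u'\rangle$ with $\epsilon>0$ small. Since $g$ is injective, (H2) follows from (2.2) as in Example 4.1.

**Example 4.3. Waves with boundary damping.** Let $\Gamma$ be the disjoint union of nonempty closed sets $\Gamma_0$ and $\Gamma_1$, with outer normal $\mathbf n$. Suppose that, for some $x_0$, the function $(x-x_0)\cdot\mathbf n$ is nonpositive on $\Gamma_0$ and positive on $\Gamma_1$. Consider

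$$U''-\Delta U+AU=0\ \text{ in }\Omega,\qquad U=0\ \text{ on }\Gamma_0,\qquad \partial_{\mathbf n}U+\gamma(t)DU'=0\ \text{ on }\Gamma_1.$$

Now $g$ is the trace on $\Gamma_1$ and $r=1/2$. Assumption (H1) holds by [12].

In this example we also assume that no nonzero difference of eigenvalues of $A$ equals a difference of eigenvalues of $L$. For any given $A$, this is true for $\tau A$ with all but countably many $\tau>0$. An eigenvector $\Phi$ of $\mathcal L+A$ is then an eigenvector of both $\mathcal L$ and $A$. By (H1), $g$ is injective on each eigenspace of $L$. Hence $D\mathcal G\Phi=0$ would give $D\Phi=0$, contradicting (2.2). This proves (H2).

Theorems 2.1 and 2.2 now give the following result.

**Theorem 4.1.** *Under the assumptions of Examples 4.1–4.3, $\rho_\gamma(t)$ is bounded by a constant times the rates in the last two columns below. The rates of [18] are listed for comparison.*

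| Damping | Constant gain [18] | $\alpha/(\alpha+t)$, $\alpha$ large | $\gamma_*$ |
|---|---|---|---|
| Local viscous | $t^{-1/2}$ | $t^{-1}$ | $t^{-1}$ |
| Boundary | $t^{-1/3}$ | $t^{-2/3}$ | $t^{-1}$ |
| Kelvin–Voigt | $t^{-1/4}$ | $t^{-1/2}$ | $t^{-1}$ |

By Weyl's law, Theorem 5.1 below applies to these examples. In particular, the last column is optimal.

**Example 4.4. Waves with superlinear damping.** A superlinear damping weakens as the solution decays, so it supplies a vanishing gain without any time dependence. With $\omega$ as in Example 4.1, consider

$$U''-\Delta U+AU+\chi_\omega|D^{1/2}U'|^{p-1}DU'=0\ \text{ in }\Omega,\qquad U=0\ \text{ on }\Gamma. \tag{4.1}$$

Decay estimates for waves with displacement coupling and nonlinear damping are given in [5], where the coupling may also be localized. We know of no earlier estimate that exceeds the linear rate.

**Theorem 4.2.** *Let $A,D,\omega$ be as above, $n\le3$ and $1<p<3$. Put*

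$$\kappa=\max\Big\{p-1,\ \frac{4+n(p-1)}{2p}\Big\}\in[1,2).$$

*If $X_0\in(H^2\cap H_0^1)^N\times(H_0^1)^N$ has norm at most $R$ in this space, then the solution of (4.1) satisfies*

$$\|X(t)\|_{\mathcal H}\le C_R\,t^{-1/\kappa},\qquad t\ge1.$$

Thus quadratic damping gives the rate $t^{-4/(4+n)}$. For linear damping, Theorem 5.1(b) excludes any rate better than $t^{-1/2}$ on the same set of data.

*Proof.* Constants in this proof may depend on $R$. The damping term $z=\chi_\omega|D^{1/2}U'|^{p-1}DU'$ is the gradient of a convex function of $U'$. The Galerkin method for monotone dampings [13, Chapter 1] gives a unique regular solution, with $\|X'(t)\|_{\mathcal H}\le\|X'(0)\|_{\mathcal H}$. Since $H^1\subset L^{2p}$, the equation and elliptic regularity give $\|X(t)\|_{H^2\times H^1}\le C$ for all $t$.

Fix $s\ge0$ with $a=\|X(s)\|_{\mathcal H}>0$. Following [9], we compare $U$ with the solution $Y$ of the undamped system that has the same data at time $s$. Set $T=K/a$. For $K$ large, depending on $R$, we have $T\ge1$, and the last term in (3.11) for $Y$, with $r=0$, is at most $a^2/2$. Hence

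$$a^2\le\frac CT\int_s^{s+T}\!\!\int_\omega|QY'|^2\,dx\,dt. \tag{4.2}$$

Define $\mu\ge0$ by

$$\mu^{p+1}=\frac1T\int_s^{s+T}\!\!\int_\omega|D^{1/2}U'|^{p+1}\,dx\,dt=\frac{E(s)-E(s+T)}{2T}.$$

The function $Y'$ is bounded by $a$ in $L^2$ and by $C$ in $H^1$. The Gagliardo–Nirenberg inequality gives

$$\|Y'\|_{L^{p+1}}\le Ca^{1-\vartheta},\qquad \vartheta=\frac{n(p-1)}{2(p+1)}.$$

Use the energy identity for $U-Y$, the sign $z\cdot U'\ge0$ and Hölder's inequality. On $[s,s+T]$ they yield

$$\|U'-Y'\|^2\le2\int_s^{s+T}\!\!\int_\omega|z||Y'|\,dx\,dt\le CT\mu^pa^{1-\vartheta}\le C\mu^pa^{-\vartheta}.$$

Together with (4.2), this gives $a^2\le C\mu^2+C\mu^pa^{-\vartheta}$. Thus either $\mu\ge ca$ or $\mu^p\ge ca^{2+\vartheta}$. Since $a\le C$ and

$$\frac{(2+\vartheta)(p+1)}p=2+\frac{4+n(p-1)}{2p},$$

both cases imply $\mu^{p+1}\ge ca^{2+\kappa}$. Therefore $E(s+T)\le E(s)\big(1-cTE(s)^{\kappa/2}\big)$, and so

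$$E(s+T)^{-\kappa/2}\ge E(s)^{-\kappa/2}+cT.$$

Define $s_0=0$ and $s_{k+1}=s_k+KE(s_k)^{-1/2}$, stopping if the energy vanishes. Summation gives $s_k\le CE(s_k)^{-\kappa/2}$. Since $\kappa\ge1$, also $s_{k+1}\le CE(s_k)^{-\kappa/2}$. For $s_k\le t\le s_{k+1}$ we conclude that $tE(t)^{\kappa/2}\le C$. $\square$

## 5. Optimality by modal analysis

### 5.1. Optimality

**Theorem 5.1.** *Assume that $\operatorname{rank}D<N$ and $\sup_l\nu_{l+1}/\nu_l<\infty$. There is $c>0$ such that the following hold for $t\ge1$.*

*(a) Every admissible gain satisfies $\rho_\gamma(t)\ge c/t$. More generally, for each $t$ there is $X_0$ with $\|X_0\|_{\mathfrak D(\mathcal A)}\le1$ such that $\|X(t)\|_{\mathcal H}\ge c/t$ for every continuous finite-energy trajectory starting at $X_0$ and satisfying*

$$P(U''+\mathcal LU+AU)=0,\qquad E\le E(0).$$

*(b) Under (H1), the constant gain satisfies $\rho_1(t)\ge ct^{-1/2}$.*

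*(c) Let $Z=H_0$ and $g=L^{r/2}$. Then $\rho_1(t)\ge ct^{-1/(2+2r)}$, and every nonincreasing admissible gain satisfies*

$$\limsup_{t\to\infty}\ t^{1/(1+r)}\rho_\gamma(t)>0.$$

Part (a) covers every feedback, linear or not, that acts through the range of $D$ and does not increase the energy. The statements on constant gains extend the examples computed in [18, Section 5].

*Proof.* Choose a unit vector $x\in\operatorname{Ker}D$ with $PAx=\lambda x$ for some $\lambda\ge0$. Let $L\phi=\nu^2\phi$ with $\|\phi\|=1$, and put $\beta=(\nu^2+\lambda)^{1/2}$. By the assumption on the eigenvalues, for each $b\ge1$ we can choose $\phi$ so that $b\le\beta\le Cb$.

(a) Take $X_0=(\beta^{-1}\phi x,0)$. Then $E(0)=1$ and $\|X_0\|_{\mathfrak D(\mathcal A)}\le C\beta$. Set

$$v=\langle U,\phi x\rangle,\qquad w=\langle U,\phi\,QAx\rangle,\qquad h=(v'^2+\beta^2v^2)^{1/2}.$$

The undamped equations give $v''+\beta^2v=-w$. The bound $E\le1$ gives $|v|+|w|\le C/\beta$. Moreover, $h(0)=1$, $h\le C\|X\|_{\mathcal H}$ and $|h'|\le|w|$. Hence $h(t)\ge1-Ct/\beta$. Choose $\beta$ comparable to $t$ and large enough that $h(t)\ge1/2$. Rescaling $X_0$ proves (a).

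(b) Let $\delta$ be a positive eigenvalue of $D$. By the Lax–Milgram lemma and compactness, $L-\beta^2+i\beta\delta g^*g:H_1\to H_{-1}$ is Fredholm of index zero. If it maps $u$ to $f\in H_0$, then $\beta\delta\|gu\|^2\le\|f\|\|u\|$. Lemma 2.2(a), with $z=i\beta\delta gu$, now gives $\beta\|u\|\le C\|f\|$. In particular, the operator is invertible.

Diagonalizing $D$, we obtain $W=QW$ such that

$$(\mathcal L-\beta^2+i\beta D\mathcal G^*\mathcal G)W=-\phi\,QAx,\qquad \|W\|\le C/\beta.$$

For $Y=\phi x+W$ and $X_0=(Y,i\beta Y)$, we have

$$(i\beta-\mathcal A)X_0=(0,AW),\qquad \|X_0\|_{\mathcal H}\ge\beta,\qquad \|X_0\|_{\mathfrak D(\mathcal A)}\le C\beta\|X_0\|_{\mathcal H}.$$

Duhamel's formula gives $\|e^{t\mathcal A}X_0\|_{\mathcal H}\ge(1-Ct\beta^{-2})\|X_0\|_{\mathcal H}$. Choose $\beta$ comparable to $t^{1/2}$ and large enough that the factor is at least $1/2$. The real or the imaginary part of $X_0$ then proves (b).

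(c) Return to the solution used in (a). Since $|w'|\le C\beta^{-r}\|\mathcal GQU'\|$, identity (3.1) gives $\int_0^\infty\gamma|w'|^2\le C\beta^{-2r}$. From $(h^2+2wv)'=2w'v$ and $w(0)=0$, we obtain

$$h(t)^2\ge1-\frac C{\beta^2}-\frac C{\beta^{1+r}}\Big(\int_0^t\frac{ds}{\gamma(s)}\Big)^{1/2}.$$

Choosing $\beta$ as before, we find

$$\rho_\gamma(t)\ge c\Big(\int_0^t\frac{ds}{\gamma(s)}\Big)^{-1/(2+2r)}. \tag{5.1}$$

This proves the claim for $\gamma\equiv1$.

Now let $\gamma$ be nonincreasing. If $\limsup t\gamma(t)>0$, the integral in (5.1) is at most $t/\gamma(t)\le Ct^2$ along a sequence $t\to\infty$, and the claim follows. If $t\gamma(t)\to0$, take a nonzero solution with values in $\phi\,\mathbb R^N$, for a fixed eigenvector $\phi$. It satisfies $E'\ge-C\gamma E$, so $E(t)\ge c_\epsilon t^{-\epsilon}$ for every $\epsilon>0$. The claim follows in this case as well. $\square$

### 5.2. Conclusion

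Assume (H1), (H2) and the hypotheses of Theorem 5.1. Then the best rate obtainable by varying the gain is exactly $t^{-1}$, and the single gain $\gamma_*$ attains it. This rate depends neither on the number of equations nor on the order of the damping. For $g=L^{r/2}$, the exponent of a constant gain is at most $1/(2+2r)$, the best exponent among nonincreasing admissible gains is $1/(1+r)$, and the best among all admissible gains is $1$.

We leave three questions open.

1. Can the rate $t^{-1}$ be reached, for unbounded $g$, with a gain taking only the values $0$ and $1$? Proposition 3.1 does not cover such gains.
2. Is there a gain, independent of the system, that gives the rate $t^{-1}$ and satisfies $\int_0^t\gamma=o(\log^2t)$?
3. What is the exact decay rate of (4.1), and which exponent $p$ makes it fastest? We do not claim that Theorem 4.2 is sharp.
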